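# Runaway Solutions in Beckmann's Optimal Transport from Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a bounded domain, the flux of least $L^2$ norm between two positive regular densities generates a flow of diffeomorphisms. Gottschalk and Riedlinger posed the problem of extending this to a Gaussian source on $\mathbb R^d$, and expected mass conservation to exclude runaway solutions. We show for $d\ge2$ that almost every trajectory does exist up to time one. However, some trajectories escape to infinity as soon as one harmonic polynomial has different expectations under the source and a light-tailed target. No light-tailed probability path avoids this. Moreover, the largest distance reached by a random trajectory has a power tail whose exponent is the least degree of such a polynomial. We prove the converse for Hölder perturbations of order $s$ of smooth, strongly log-concave targets: if all harmonic moments agree, the flow exists globally for $s\ge(d-4)/2$ and consists of diffeomorphisms of $\mathbb R^d$ for $s>d/2$. Both thresholds are exact, including their endpoints. Finally, we obtain diffeomorphisms for all regular light-tailed targets by changing either the noise or the far field of the flux.

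## 1 Introduction

Flow-based generative models move a source distribution to a target distribution along the solutions of an ordinary differential equation [6, 14]. Their analysis needs a vector field whose flow exists for the whole time interval and which is regular enough to be approximated by neural networks [3]. In applications the source is usually Gaussian, so trajectories have room to escape to infinity.

Beckmann's problem [2, 17] with quadratic cost provides a canonical vector field. One takes the flux of least $L^2$ norm whose divergence is the difference of the two densities, and divides it by their linear interpolation. This is the field of Moser [15] and Dacorogna and Moser [7]. Gottschalk and Riedlinger [9] study its Hölder regularity on bounded domains, also for parametric targets and other probability paths. In their conclusion they single out the Gaussian source as an open case. The missing step is to exclude runaway solutions, which they consider highly likely to be possible because mass is conserved.

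Existing results do not decide the question. Greene and Shiohama [10] extend Moser's theorem to noncompact manifolds, but their map is not generated by the minimal flux. Chaintron and Picco [5] carry the Dacorogna–Moser construction over to $\mathbb R^d$ through an elliptic equation weighted with the measure, which leads to a different field. Beckmann transport models [13] treat almost every initial point and targets on lower-dimensional sets. The standard criterion for almost everywhere existence [1, Proposition 8.1.8] needs an integrable flux, and the minimal flux fails this already for two Gaussians with different means.

We show that mass conservation gives existence outside a closed null set, with no assumption on the tails (Theorem 3.2). Existence everywhere is governed by the *harmonic moments*, that is, the expectations of harmonic polynomials. A Beckmann flow without runaway solutions conserves all of them along any light-tailed path. If $m$ is the least degree of a moment that changes, a random trajectory leaves the ball of radius $R$ with probability comparable to $R^{-m}$, even when all marginals have Gaussian tails (Theorem 3.3).

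Our main result is that harmonic moments are the only obstruction exactly when the target is sufficiently regular at infinity (Theorems 4.3 and 4.4). We consider targets $e^{-V+b}$, where $V$ is smooth and strongly convex and $b$ has uniform Hölder regularity $s\ge0$. This includes every compactly supported distribution smoothed by a Gaussian. If the harmonic moments agree with those of the Gaussian source, the linear path behaves as follows.

| Regularity | Beckmann flow |
|---|---|
| $s<(d-4)/2$ | can have runaway solutions starting at time zero |
| $(d-4)/2\le s\le d/2$ | exists for every initial point, but need not be onto |
| $s>d/2$ | consists of diffeomorphisms of $\mathbb R^d$ |

In particular, global existence needs no uniform smoothness of $b$ precisely when $d\le4$.

We also give two remedies. The minimal flux generates diffeomorphisms for every light-tailed target if the noise has tail index below one (Theorem 5.1). For Gaussian noise, diffeomorphisms are obtained by an explicit change of the flux outside a ball, at arbitrarily small cost (Theorem 5.2).

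Several tools are borrowed. Bounding escape probabilities by fluxes is known from Bohmian mechanics [4]. Harmonic moments appear as conserved quantities in Richardson's work on Hele-Shaw flow [16]. We find runaway solutions by Ważewski's retract method [21]. The converse rests on a pointwise estimate, which we derive with Faddeev's fundamental solution [8, 20]. A related weighted $L^2$ estimate in the plane is due to Hedenmalm [11]. The counterexamples use Whittaker's integral formula for harmonic functions [22].

Section 2 fixes the terminology for flows. Section 3 proves almost everywhere existence and the obstruction. Section 4 contains the characterization for a Gaussian source, its sharpness and examples. The remedies follow in Section 5, and Section 6 concludes.

**Notation.** Throughout, $d\ge2$, $k\ge1$ and $\alpha\in(0,1)$. We write $x=r\theta$ with $r=|x|$ and $\theta\in S^{d-1}$, and $\nabla_S,\Delta_S$ for the gradient and Laplacian on the sphere. The fundamental solution of $\Delta$ is $E$, and
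$$K(x)=\nabla E(x)=\frac{x}{|S^{d-1}|\,|x|^d}.$$
For real $s\ge0$, $C^s$ is the space $C^{\lfloor s\rfloor,s-\lfloor s\rfloor}$, with the usual meaning for integer $s$. The density of $N(0,\sigma^2I)$ is $\gamma_\sigma$. The positive constants $c,C$ may depend on the data and change from line to line.

## 2 Transport Maps and Flows on $\mathbb R^d$

Let $(\rho_t)_{t\in[0,1]}$ be a path of probability densities from $\nu=\rho_\nu\,dx$ to $\mu=\rho_\mu\,dx$, and put $f_t=-\partial_t\rho_t$.

**Assumptions 2.1.**

- **A1)** The functions $\rho>0$ and $f$ are continuous on $[0,1]\times\mathbb R^d$. On each ball, $\rho_t$ and $f_t$ are bounded in $C^{k,\alpha}$ uniformly in $t$. The map $t\mapsto f_t$ is continuous into $L^1(\mathbb R^d)$.
- **A2)** For a given real $n>0$, we have $\rho_t(x)+|f_t(x)|\le C(1+|x|)^{-d-n}$.

We always assume A1, which implies $\int f_t=0$. The *linear path*
$$\rho_t=(1-t)\rho_\nu+t\rho_\mu,\qquad f=\rho_\nu-\rho_\mu,$$
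satisfies A1 for any two positive densities in $C^{k,\alpha}_{\rm loc}$.

A *flux field* is a continuous field $w_t(x)$ with $\nabla\cdot w_t=f_t$ that is bounded in $C^{k,\alpha}$ on each ball, uniformly in $t$. It defines the equation
$$\dot x=\xi_t(x),\qquad \xi_t=w_t/\rho_t. \tag{2.1}$$
Solutions exist locally and are unique. A maximal solution that is not defined on all of $[0,1]$ tends to infinity at an end of its interval of existence. We call it a *runaway solution*.

Let $D_t$ be the open set of points whose solution, started at time $0$, exists on $[0,t]$. The flow map $\Phi_t$ is a $C^{k,\alpha}_{\rm loc}$ diffeomorphism from $D_t$ onto an open set. By Liouville's formula,
$$\rho_t(\Phi_t)\det\nabla\Phi_t=\rho_\nu\quad\text{on }D_t. \tag{2.2}$$

The flow is *global* if $D_1=\mathbb R^d$. It is *complete* if there are no runaway solutions in either time direction. Equivalently, it is global and every $\Phi_t$ is onto.

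We set $\Phi^*(x)=\max_t|\Phi_t(x)|$ on $D_1$, and $\Phi^*=\infty$ elsewhere.

**Lemma 2.2.** *For every flux field and every $R>0$,*
$$\nu(\Phi^*\ge2R)\le\nu(|x|>R)+\frac1R\int_0^1\int_{R\le|x|\le2R}|w_t|\,dx\,dt.$$

*Proof.* A solution that starts in $\{|x|\le R\}$ and reaches radius $2R$ has arc length at least $R$ inside the annulus $A=\{R\le|x|\le2R\}$. By (2.2), the $\nu$-integral of the arc length inside $A$ is
$$\int_0^1\int_{D_t}(\mathbf 1_A|\xi_t|)\circ\Phi_t\,d\nu\,dt\le\int_0^1\int_A|w_t|\,dx\,dt.$$
Markov's inequality gives the claim. ∎

## 3 Beckmann's Problem on $\mathbb R^d$

Beckmann's problem at time $t$ is
$$J(w)=\frac12\int_{\mathbb R^d}|w|^2\,dx\to\min\qquad\text{subject to}\quad\nabla\cdot w=f_t. \tag{3.1}$$
As in [9], the optimality conditions are $w=\nabla u$ and $\Delta u=f_t$. We therefore define the *Beckmann flux*
$$w_t=K*f_t.$$
It is a flux field by A1 and interior Schauder estimates. We call its flow the *Beckmann flow*.

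### 3.1 Potential theory and harmonic moments

The *harmonic moments of degree $j$* of a function $f$ are the integrals $\int Pf$, where $P$ is a homogeneous harmonic polynomial of degree $j$. We need the multipole expansion in the following form.

**Lemma 3.1 (Far field).** *Let $|f|\le C_0(1+|x|)^{-d-n}$ and $\int f=0$. Let $0\le m<n$ be an integer such that the harmonic moments of $f$ of degree below $m$ vanish. Put $N=m+d-2$ and fix $0<\varepsilon<\min\{1,n-m\}$. Then for $r\ge1$*
$$K*f(r\theta)=r^{1-d-m}\big(-NY(\theta)\,\theta+\nabla_SY(\theta)+O(r^{-\varepsilon})\big). \tag{3.2}$$
*Here $Y$ is a spherical harmonic of degree $m$. It is a linear function of the harmonic moments of degree $m$ and vanishes only if they all do. The error depends on $f$ only through $C_0$.*

*Proof.* Let $T_j(x,y)$ be the term of degree $j$ in the Taylor series of $y\mapsto E(x-y)$ at $0$. It is a harmonic polynomial in $y$. For $j\ge1$ the classical expansion reads
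$$T_j(r\theta,y)=-\frac{r^{2-d-j}\,|y|^j}{(2j+d-2)|S^{d-1}|}\,Z_j(\theta,y/|y|),$$
where $Z_j$ is the reproducing kernel of the spherical harmonics of degree $j$ for the normalized surface measure [19, Chapter IV].

For $|y|\le r/2$, Taylor's theorem gives
$$\Big|K(x-y)-\sum_{j\le m}\nabla_xT_j(x,y)\Big|\le C|y|^{m+\varepsilon}r^{1-d-m-\varepsilon},$$
and $|y|^{m+\varepsilon}|f|$ is integrable. Over $|y|>r/2$, the integrals of $|K(x-y)f(y)|$ and of each $|\nabla_xT_j(x,y)f(y)|$ with $j\le m$ are $O(r^{1-d-n})$.

The terms with $j<m$, and the term $j=0$, integrate to zero against $f$. Finally $\int T_m(x,y)f(y)\,dy=r^{-N}Y(\theta)$, and $Y$ has the stated properties because $Z_m$ is reproducing. Taking the gradient gives (3.2). ∎

Under A2, the case $m=0$ shows that $w_t\in L^2$. A curl-free $L^2$ field is orthogonal to all divergence-free $L^2$ fields. Hence
$$J(w')=J(w_t)+J(w'-w_t) \tag{3.3}$$
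for every competitor $w'$, and $w_t$ is the unique minimizer of (3.1).

### 3.2 Existence almost everywhere

**Theorem 3.2 (Almost everywhere transport).** *Under A1 alone, the Beckmann flow satisfies $\nu(D_1)=1$ and $(\Phi_t)_*\nu=\rho_t\,dx$ for all $t$. In particular, $\Phi_1$ is a $C^{k,\alpha}_{\rm loc}$ diffeomorphism between open sets of full measure that transports $\nu$ to $\mu$.*

*Proof.* The function
$$\kappa(z)=\int_{1\le|x|\le2}|K(x-z)-K(x)|\,dx$$
is bounded and tends to $0$ as $z\to0$. Since $\int f_t=0$ and $K$ is homogeneous of degree $1-d$,
$$\frac1R\int_0^1\int_{R\le|x|\le2R}|w_t|\,dx\,dt\le\int_0^1\int\kappa(y/R)\,|f_t(y)|\,dy\,dt.$$
This tends to $0$ as $R\to\infty$ by dominated convergence. Lemma 2.2 gives $\nu(\Phi^*=\infty)=0$, and the rest follows from (2.2). ∎

### 3.3 Runaway solutions

**Theorem 3.3 (Harmonic moments obstruct the flow).** *Assume A1 and A2. Suppose that some harmonic moment of $\rho_t$ of degree below $n$ is not constant in $t$, and let $m\ge1$ be the least such degree.*

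1. *Let $t_0<1$ be a time at which a harmonic moment of degree $m$ has nonzero derivative. Then some solution started at $t_0$ runs away before time $1$. Thus the Beckmann flow is not complete, and for the linear path it is not global.*
2. *For all $R\ge1$,*
$$cR^{-m}\le\nu(\Phi^*\ge R)\le CR^{-m}.$$

*Proof.* We have $\frac d{dt}\int P\rho_t=-\int Pf_t$ for polynomials $P$ of degree below $n$, and this is continuous in $t$. So a time $t_0$ as in (1) exists. Moreover, (3.2) holds for $w_t$ uniformly in $t$, with $Y_t$ continuous in $t$ and $Y:=Y_{t_0}\neq0$.

*Step 1: a cone of outgoing flux.* The function $Y$ has mean zero. By Sard's theorem it has a regular value $-\ell\in(\min Y,0)$. Then $\Sigma=\{Y\le-\ell\}\subset S^{d-1}$ is a compact manifold with nonempty boundary. Put
$$\Gamma=\{r\theta:\ r\ge R_0,\ \theta\in\Sigma\},\qquad I=[t_0,t_0+2\delta]\subset[0,1).$$
For small $\delta$ and large $R_0$, (3.2) gives for $t\in I$
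$$w_t\cdot\theta\ge cr^{1-d-m}\ \text{ in }\Gamma,\qquad w_t\cdot\nabla_SY>0\ \text{ on }\Gamma\cap\{\theta\in\partial\Sigma\}. \tag{3.4}$$
The second inequality says that solutions cross the lateral boundary of $\Gamma$ transversally and outwards. The first one and A2 give
$$\dot r\ge cr^{1+n-m}\quad\text{in }\Gamma.$$
Since $n>m$, we can enlarge $R_0$ so that every subinterval of $I$ during which a solution stays in $\Gamma$ has length less than $\delta$.

*Step 2: proof of (1).* Consider the solutions that start at time $t_0$ from the base $R_0\Sigma$, and suppose that all of them exist on $I$. Each must leave $\Gamma$. As $r$ increases in $\Gamma$, it leaves through the lateral boundary.

By transversality, the first point at which it meets the lateral boundary depends continuously on the initial point. For initial points in $R_0\,\partial\Sigma$ it is the initial point itself. Projecting to the sphere gives a continuous retraction $\Sigma\to\partial\Sigma$. A compact manifold does not retract onto its boundary [12, Chapter 3], so some solution runs away.

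For the linear path the moments are affine in $t$, and we may take $t_0=0$.

*Step 3: proof of (2).* The upper bound follows from Lemma 2.2, from $|w_t|\le Cr^{1-d-m}$ and from $\nu(|x|>R)\le CR^{-n}$.

For the lower bound we may assume $R\ge2R_0$. Put $G=\Gamma\cap\{R\le r\le2R\}$ and $I'=[t_0+\delta,t_0+2\delta]$. By (3.4) and Theorem 3.2,
$$cR^{1-m}\le\int_{I'}\int_Gw_t\cdot\theta\,dx\,dt=\int_{D_1}\int_{I'}\mathbf 1_G(\Phi_t(x))\,\frac d{dt}|\Phi_t(x)|\,dt\,d\nu(x). \tag{3.5}$$

Fix $x\in D_1$. Consider a connected component of $\{t\in I:\Phi_t(x)\in\Gamma\}$ that contains a time $t\in I'$ with $\Phi_t(x)\in G$. It is shorter than $\delta$, so it begins after $t_0$. Solutions cannot enter $\Gamma$ laterally, so it begins on the base. It therefore contains a passage from radius $R_0$ to radius $2R_0$.

Such a passage takes at least a fixed time $\delta_0>0$, because $\xi$ is bounded for $|x|\le2R_0$. Hence there are at most $1/\delta_0$ such components. On each of them $r$ is increasing, so each contributes at most $R$ to the inner integral in (3.5). It follows that
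$$cR^{-m}\le\nu\{x\in D_1:\ \Phi_t(x)\in G\text{ for some }t\in I'\}\le\nu(\Phi^*\ge R). \tag{3.6}$$
This proves (2). ∎

## 4 Beckmann Flows from Gaussian Noise

In this section $\rho_\nu=\gamma_1$, and the path is linear unless stated otherwise. We call $\mu$ *balanced* if
$$\int P\,d\mu=P(0)\quad\text{for every harmonic polynomial }P.$$
By the mean value property, every radial probability measure with finite moments of all orders is balanced. So $\mu$ is balanced exactly when it has the same harmonic moments as $\nu$.

**Assumptions 4.1.** Let $s\ge0$.

- **A3)** We have $\rho_\mu=e^{-V+b}$. Here $V$ is smooth, $\nabla^2V\ge cI$, and each derivative of $V$ of order at least two is bounded. The function $b$ satisfies
$$\sup_x\|b-b(x)\|_{C^s(B_1(x))}<\infty.$$

The exponent $s$ measures regularity uniformly up to infinity. It is unrelated to the local exponents $k,\alpha$ in A1. The function $b$ may grow linearly. Under A3 we have $\rho_\mu\le Ce^{-c|x|^2}$, so A2 holds for every $n$.

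### 4.1 Pointwise decay of the flux

For a balanced target, Lemma 3.1 shows that the flux decays faster than any power. This is far from sufficient, since we have to divide by the density. The next estimate compares the two directly.

**Proposition 4.2.** *Let $\mu$ be balanced and satisfy A3. Define $v$ by $K-K*\rho_\mu=\rho_\mu v$. Then, as $r=|x|\to\infty$,*
$$v(x)=\frac{\nabla V(x)}{|\nabla V(x)|^2}+o(r^{-1})+O\Big(r^{\frac{d-2}2-s}\sqrt{\log r}\Big). \tag{4.1}$$

*Proof.* Let $\varpi$ be a smooth radial probability density supported in $B_1(0)$, and put $g=\rho_\mu-\varpi$. All harmonic moments of $g$ vanish. By Newton's theorem, $K*g=-\rho_\mu v$ for $r>1$.

Fix $x$ with $r$ large, and put
$$\zeta=\nabla V(x),\qquad\tau=|\zeta|,\qquad e=\zeta/\tau.$$
By A3, $cr\le\tau\le Cr$.

*Step 1: tilting the density.* Let
$$a(y)=\frac{g(x+y)\,\exp(\zeta\cdot y)}{\rho_\mu(x)}.$$
This is the product of $(1-\varpi/\rho_\mu)(x+y)$, which is bounded in $C^s(\mathbb R^d)$, and the exponential of
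$$-\big(V(x+y)-V(x)-\zeta\cdot y\big)+b(x+y)-b(x).$$
The exponent is at most $-c|y|^2+C(1+|y|)$. The $y$-derivatives of its first part are $O(1+|y|)$. Therefore, uniformly in $x$,
$$a(0)=1,\qquad\|a\|_{C^s(B_1(y))}\le C\exp(-c|y|^2). \tag{4.2}$$

The same norm bound holds for $a$ multiplied by a fixed monomial. The finite differences of such a product, of order $\lfloor s\rfloor+1$ and step $h$, thus have $L^2$ norm at most $C|h|^s$ for $|h|\le1$. Apply Plancherel's theorem and average over $|h|\le1/\tau$. With $\hat a(\eta)=\int\exp(-i\eta\cdot y)a(y)\,dy$, this gives
$$\sum_{j=0}^d\int_{|\eta|\ge\tau/4}|\nabla^j\hat a|^2\,d\eta\le C\tau^{-2s}. \tag{4.3}$$

*Step 2: Faddeev's kernel.* Define
$$M(\eta)=\frac{i\eta-e}{(i\eta-e)\cdot(i\eta-e)}=\frac{i\eta-e}{1-|\eta|^2-2i\,e\cdot\eta}.$$
The denominator vanishes exactly on $S=\{|\eta|=1,\ e\cdot\eta=0\}$, and its modulus is at least $c\operatorname{dist}(\eta,S)$. Since $S$ has codimension two, $M$ is locally integrable.

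Choose a smooth radial cutoff $\psi$ that is supported in $\{1/2<|\eta|<2\}$ and equals one near $\{|\eta|=1\}$. Put $M_0=\psi M$ and $M_1=(1-\psi)M$, and let $G_0,G_1$ be their inverse Fourier transforms.

The function $G_0$ is bounded because $M_0\in L^1$. The function $M_1$ is smooth with $|\nabla^jM_1|\le C_j(1+|\eta|)^{-1-j}$. Its dyadic piece at frequency $2^l$ therefore has a kernel of $L^1$ norm $O(2^{-l})$. Hence
$$G_1\in L^1,\qquad\int G_1=M(0)=-e.$$
Changing $e$ only rotates these kernels, so all bounds are uniform in $e$.

Let $G(y)=\tau^{d-1}(G_0+G_1)(\tau y)$. Then $\hat G=p/(p\cdot p)$ with $p=i\eta-\zeta$. Consequently
$$K_\zeta(y)=\exp(-\zeta\cdot y)\,G(y)$$
is curl-free, and its divergence is the Dirac mass at $0$.

*Step 3: exchanging the kernels.* The field $K_\zeta-K$ is curl-free and divergence-free, so it is harmonic. By the mean value property on unit balls, it is bounded by a multiple of $\exp(\tau|y|)$.

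Let $H$ be a component of $y\mapsto(K_\zeta-K)(x-y)$, and expand $H=\sum_jH_j$ in homogeneous harmonic polynomials. Projecting onto spherical harmonics on the sphere of radius $2|y|$ gives
$$|H_j(y)|\le C(1+j)^d\,2^{-j}\max_{|z|=2|y|}|H(z)|.$$
Thus $\sum_j|H_j|$ grows at most exponentially, while $g$ has Gaussian decay. Dominated convergence yields $\int Hg=\sum_j\int H_jg=0$. Therefore $K*g(x)=K_\zeta*g(x)$, which reads
$$-v(x)=\frac1\tau\int G_1(y)\,a(-y/\tau)\,dy+\frac1{(2\pi)^d}\int\frac1\tau M_0(\eta/\tau)\,\hat a(\eta)\,d\eta. \tag{4.4}$$

*Step 4: the two terms.* For $s>0$ the functions $a$ are bounded and equicontinuous by (4.2). The first term in (4.4) is then $-e/\tau+o(1/\tau)$. For $s=0$ it is $O(1/\tau)$, which is covered by the last error in (4.1).

For the second term, let $Q$ run through the unit lattice cubes that meet $\{\tau/2\le|\eta|\le2\tau\}$. We have $|\tau^{-1}M_0(\eta/\tau)|\le C/\operatorname{dist}(\eta,\tau S)$, and so
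$$m_Q:=\int_Q|\tau^{-1}M_0(\eta/\tau)|\,d\eta\le\frac C{1+\operatorname{dist}(Q,\tau S)}.$$
For $1\le L\le C\tau$, at most $C\tau^{d-2}L^2$ cubes lie within distance $L$ of $\tau S$. Summing over dyadic $L$ gives
$$\sum_Qm_Q^2\le C\tau^{d-2}\log\tau.$$
The Sobolev embedding on each cube and (4.3) give
$$\sum_Q\sup_Q|\hat a|^2\le C\tau^{-2s}.$$
By the Cauchy–Schwarz inequality, the second term in (4.4) is at most $C\tau^{(d-2)/2-s}\sqrt{\log\tau}$. ∎

### 4.2 Characterization of global flows

We can now prove the main theorem.

**Theorem 4.3 (Global existence and completeness).** *Let $\nu=N(0,I)$, and let $\rho_\mu\in C^{k,\alpha}_{\rm loc}$ satisfy A3 with $s\ge\max\{0,(d-4)/2\}$.*

1. *The Beckmann flow is global if and only if $\mu$ is balanced.*
2. *Suppose that $\mu$ is balanced, and that $s>d/2$ or $\rho_\mu/\rho_\nu$ is bounded. Then the flow is complete. In particular, $\Phi_1$ is a $C^{k,\alpha}_{\rm loc}$ diffeomorphism of $\mathbb R^d$ with $(\Phi_1)_*\nu=\mu$.*

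*Proof.* If $\mu$ is not balanced, Theorem 3.3 with large $n$ shows that the flow is not global.

Let $\mu$ be balanced. By Newton's theorem,
$$w(x)=-q(r)\,\theta+\rho_\mu(x)v(x),\qquad q(r)=\frac{\nu(|y|>r)}{|S^{d-1}|\,r^{d-1}}. \tag{4.5}$$
For large $r$, the Gaussian tail bound gives $0\le q\le C\rho_\nu/r$. Proposition 4.2 gives $|v|\le Cr\sqrt{\log r}$, because $(d-2)/2-s\le1$. We also use
$$\rho_\mu/\rho_t\le1/t,\qquad\rho_\nu/\rho_t\le1/(1-t).$$

(1) The first term in (4.5) points inwards. Hence every solution satisfies
$$\dot r\le\frac Ct\,r\sqrt{\log r}$$
whenever $r$ is large. Any solution can be continued forwards for a short time, so we may start this estimate at a positive time. From then on $\frac d{dt}\sqrt{\log r}$ is bounded above for large $r$. No solution runs away in forward time.

(2) If $s>d/2$, both errors in (4.1) are $o(1/r)$. Strong convexity gives $\nabla V\cdot\theta\ge cr$, so $v\cdot\theta>0$ for large $r$. If instead $\rho_\mu\le C\rho_\nu$, then $\rho_\mu/\rho_t\le C/(1-t)$. In both cases
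$$\dot r\ge-\frac C{1-t}\,r\sqrt{\log r}$$
for large $r$. The argument in (1), with time reversed, excludes runaway in backward time. The transport property follows from (2.2). ∎

### 4.3 Sharpness of the regularity thresholds

**Theorem 4.4 (Both thresholds are exact).**

1. *Let $d\ge5$, $0\le s<(d-4)/2$ and $\varepsilon>0$. There is a smooth balanced target satisfying A3, with $\|\rho_\mu/\rho_\nu-1\|_{C^s(\mathbb R^d)}\le\varepsilon$, whose Beckmann flow is not global.*
2. *For every $d\ge2$ there is a smooth balanced target satisfying A3 with $s=d/2$ whose Beckmann flow is global, but for which $\Phi_1$ is not onto.*

*Proof.* We construct a potential that is harmonic near a half-line and focuses on it.

*The construction.* Write $x=(x_1,x')$. Fix $\sigma\ge1$ and put
$$\beta=\frac{d-4}2-s,\qquad\varphi(z)=z^\beta e^{-z^2/(2\sigma^2)}\quad(\operatorname{Re}z>0).$$
With the normalized measure on $S^{d-2}$, define
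$$H(x)=\int_{S^{d-2}}\varphi(x_1+i\,\vartheta\cdot x')\,d\vartheta,\qquad x_1>0.$$
The integrand is harmonic in $x$. Thus $H$ is harmonic. It is also real, invariant under orthogonal maps of $x'$, and satisfies $H(x_1,0)=\varphi(x_1)$.

We have
$$e^{x_1^2/(2\sigma^2)}H(x)=x_1^\beta\int_{S^{d-2}}e^{-ix_1\vartheta\cdot x'/\sigma^2}A(x_1,\vartheta\cdot x')\,d\vartheta,$$
where $A(x_1,\lambda)=(1+i\lambda/x_1)^\beta e^{\lambda^2/(2\sigma^2)}$. Each derivative of $A$ is bounded for $x_1\ge1$ and $|\lambda|\le2$.

The Fourier transform of a smooth density on $S^{d-2}$ decays with exponent $(d-2)/2$, with a constant controlled by finitely many derivatives of the density [18, Chapter VIII]. For $d=2$ this is trivial. Differentiating under the integral therefore gives
$$\big|\nabla^j\big(e^{x_1^2/(2\sigma^2)}H\big)\big|\le C_j\,x_1^{\beta+j-\frac{d-2}2}\qquad(x_1\ge1,\ 1\le|x'|\le2). \tag{4.6}$$
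On the full cylinder $|x'|\le2$ we have the trivial bound $C_jx_1^{\beta+j}$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $\Lambda\in\mathbb R$ and $T\ge0$ set
$$u=\Lambda\,\chi(|x'|)\big(1-\chi(x_1-T)\big)H,\qquad g=\Delta u/\gamma_\sigma,$$
with $u$ extended by zero to $\mathbb R^d$.

Since $H$ is harmonic, $\Delta u$ contains at most one derivative of $H$. On the compact piece $T+1\le x_1\le T+2$, $|x'|\le2$, this gives $|g|\le C|\Lambda|x_1^{\beta+1}$. For $x_1\ge T+2$, the function $g$ vanishes unless $1\le|x'|\le2$, and (4.6) gives
$$|\nabla^jg|\le C_j|\Lambda|\,x_1^{\,j-s}. \tag{4.7}$$
By interpolation, $\|g\|_{C^s(\mathbb R^d)}\le C_T|\Lambda|$.

Whenever $|g|\le1/2$, define
$$\rho_\mu=\gamma_\sigma-\Delta u=(1-g)\gamma_\sigma.$$
The function $u$ and its derivatives have Gaussian decay. Hence $\int P\Delta u=0$ for every harmonic polynomial $P$, and $K*\Delta u=\nabla u$. So $\rho_\mu$ is a smooth balanced probability density. It satisfies A3 with $b=\log(1-g)$, and its Beckmann flux is
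$$w=K*(\gamma_1-\gamma_\sigma)+\nabla u.$$
By symmetry the $x_1$-axis is invariant under the flow. On this axis, for $x_1\ge T+2$, we have $\rho_\mu=\gamma_\sigma$ and $\partial_1u=\Lambda\varphi'(x_1)$.

*Proof of (1).* Here $\beta>0$. Take $\sigma=1$, $T=0$ and $\Lambda<0$ close to zero. On the axis, (2.1) becomes
$$\dot x_1=|\Lambda|(2\pi)^{d/2}\big(x_1^{1+\beta}-\beta x_1^{\beta-1}\big),\qquad x_1\ge2.$$
Every solution with sufficiently large $x_1(0)$ runs away before time $1$.

*Proof of (2).* Here $\beta=-2$. Take $\sigma^2=2$. For $x_1\ge2$ on the axis, the first component of $K*(\gamma_1-\gamma_\sigma)$ is at most $C\gamma_\sigma/x_1$, while $\varphi'(x_1)\le-c\gamma_\sigma/x_1$. Fix $\Lambda>0$, independently of $T$, so large that
$$w\cdot e_1\le-4\gamma_\sigma/x_1\qquad(x'=0,\ x_1\ge T+2).$$
Then choose $T$ so large that $|g|\le1/2$. This is possible because $\beta+1<0$ and $s>0$. The flow is global by Theorem 4.3.

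Follow the solution backwards from the point $Le_1$ at time $1$, with $L$ large. It moves outwards along the axis, so we may regard $t$ as a function of $x_1\ge L$. As long as $t\ge0$,
$$\frac{dt}{dx_1}=\frac{\rho_t}{w\cdot e_1}\ge-\frac{x_1}4\Big(t+2^{d/2}e^{-x_1^2/4}\Big).$$
Multiplying by $e^{x_1^2/8}$ and integrating gives
$$t(x_1)\,e^{x_1^2/8}\ge e^{L^2/8}-2^{d/2}e^{-L^2/8}>0.$$
Thus the solution passes every point $x_1\ge L$ at a positive time. It has no initial point at time $0$, and $Le_1\notin\Phi_1(\mathbb R^d)$. ∎

### 4.4 Examples: Gaussian targets, smoothed data and the Fisher–Rao path

**Corollary 4.5.** *Let $\nu=N(0,I)$. In each case below, the Beckmann flow is complete if the stated condition holds, and is not global otherwise.*

1. *$\mu=N(a,\Sigma)$ with $\Sigma$ positive definite. The condition is that $a=0$ and $\Sigma$ is a multiple of $I$.*
2. *$\mu=\pi*N(0,\sigma^2I)$ with a compactly supported probability measure $\pi$. The condition is that $\pi$ is balanced. For finitely supported $\pi$, this means that $\pi$ is the point mass at $0$.*

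*Proof.* Both targets satisfy A3 for every $s$. In (2), take $V=|x|^2/(2\sigma^2)$. The derivatives of $b$ are then multiples of cumulants of probability measures on $\operatorname{supp}\pi$, so they are bounded. By Theorem 4.3 it remains to decide when $\mu$ is balanced.

In (1), necessity follows by testing with $x_i$, $x_ix_j$ and $x_i^2-x_j^2$ for $i\ne j$. Sufficiency follows from radial symmetry.

In (2), the mean value property shows that $\mu$ and $\pi$ have the same harmonic moments. Suppose that $\pi$ is finitely supported and has an atom other than $0$. Project onto a plane, identified with $\mathbb C$, in which this atom remains nonzero. If $\pi$ were balanced, the distinct nonzero projected atoms $z_i$ and their weights $p_i>0$ would satisfy $\sum_ip_iz_i^j=0$ for all $j\ge1$. Vandermonde's determinant excludes this. ∎

Thus every Gaussian kernel density estimate with a nonzero data point produces runaway solutions. Balanced targets need not be radial, however. By optional stopping, one may take for $\pi$ the exit distribution of Brownian motion, started at $0$, from any bounded domain containing $0$.

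**Remark 4.6 (Other paths).** For a target satisfying A3, the Fisher–Rao path $\rho_t\propto\rho_\nu^{1-t}\rho_\mu^t$ of [9] satisfies A1 and A2 for every $n$, since $|\log(\rho_\mu/\rho_\nu)|\le C(1+|x|^2)$. By Theorem 3.3, neither this path nor any other with such decay has a complete Beckmann flow unless $\mu$ is balanced.

**Remark 4.7 (The defect is not confined to a null set).** Let $\mu$ satisfy A3, and let $m$ be the least degree at which its harmonic moments differ from those of $\nu$. For large $R$, the trajectories counted in (3.6) reach speed $e^{cR^2}$. Hence, for large $L$,
$$\nu\Big(\max_t|\xi_t(\Phi_t)|\ge L\Big)\ge c(\log L)^{-m/2}.$$
If $m=1$, the expected arc length $\int|w|\,dx$ is infinite by (3.4).

The end point map can be singular as well. For $\mu=N(ae_1,I)$ with $a>0$, the $x_1$-axis is invariant. On it, $w\cdot e_1$ is positive at $a/2$ and asymptotic to $-c|x_1|^{-d}$ as $x_1\to-\infty$. Solutions starting to the left of its first zero move left. Those near the zero exist up to time $1$, and those far from it run away. Let $x_*$ be the rightmost of these runaway initial points. By continuous dependence, $|\Phi_1|\to\infty$ as $x_*$ is approached from the right along the axis. Since $\Phi_1$ is continuous on the open set $D_1$, no continuous map on $\mathbb R^d$ agrees with it almost everywhere.

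## 5 Regular Transport Vector Fields without Runaway Solutions

We keep the linear path, and now allow targets that are neither balanced nor close to log-concave.

### 5.1 Heavy-tailed noise

For noise with polynomial tails, such as Student's distribution with $n$ degrees of freedom, only finitely many harmonic moments matter.

**Theorem 5.1.** *Let $n>0$ not be an integer. Let $\rho_\nu,\rho_\mu\in C^{k,\alpha}_{\rm loc}$ be positive probability densities. Suppose that $\rho_\nu$ is radial with $c\le(1+|x|)^{d+n}\rho_\nu\le C$, and that $\rho_\mu$ decays faster than any power. Then the following are equivalent:*

1. *The Beckmann flow is global.*
2. *The Beckmann flow is complete.*
3. *The harmonic moments of $\mu$ of all degrees $1\le j<n$ vanish.*

*In particular, for $n<1$ the flow is complete for every such target.*

*Proof.* Clearly (2) implies (1), and (1) implies (3) by Theorem 3.3.

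Assume (3). Apply Lemma 3.1 with $m=\lceil n\rceil$ to the rapidly decaying function $\rho_\mu-\varpi$, where $\varpi$ is as in Proposition 4.2. With $q$ as in (4.5), we obtain
$$w=-q(r)\,\theta+O\big(r^{1-d-\lceil n\rceil}\big).$$
Now $q(r)$ is comparable to $r^{1-d-n}$, and hence to $r\rho_\nu$. It dominates the error. For large $r$, every solution therefore satisfies
$$-\frac{Cr}{1-t}\le\dot r<0.$$
As in Theorem 4.3, this excludes runaway in both time directions. ∎

### 5.2 An almost minimal flux for Gaussian noise

With Gaussian noise we can instead make the flux radial outside a ball. It remains independent of time and linear in the data.

**Theorem 5.2.** *Let $\nu=N(0,I)$. Let $\rho_\mu>0$ be a probability density such that $\|\rho_\mu\|_{C^{k,\alpha}(B_1(x))}$ decays faster than any power of $|x|$. Let $m\ge1$ be any integer such that the harmonic moments of $\mu$ and $\nu$ of degree below $m$ agree. For every $R\ge1$ there is a time-independent flux field $w^R$, linear in $f=\rho_\nu-\rho_\mu$ and equal to $w$ on $B_R(0)$, with the following properties.*

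1. *Its flow is complete, and its end point is a $C^{k,\alpha}_{\rm loc}$ diffeomorphism of $\mathbb R^d$ transporting $\nu$ to $\mu$.*
2. *We have $J(w^R)\le J(w)+CR^{2-d-2m}$. Its trajectories agree with those of the Beckmann flow outside a set of $\nu$-measure at most $CR^{-m}$.*
3. *If $h=\rho_\mu/\rho_\nu$ has finite $C^{k,\alpha}(\mathbb R^d)$ norm and $\inf h>0$, then $\xi^R=w^R/\rho_t$ has finite $C^{k,\alpha}([0,1]\times\mathbb R^d)$ norm. In particular, the flow maps are bi-Lipschitz.*

*Proof.* Let $\chi_R(r)=\chi(r/R)$ with $\chi$ as in Theorem 4.4, and put
$$g=f-\nabla\cdot(\chi_Rw)=(1-\chi_R)f-\chi_R'\,w\cdot\theta.$$
This function vanishes for $r\le R$, equals $f$ for $r\ge2R$, and has integral zero. Define
$$Q(r,\theta)=\int_r^\infty g(\lambda\theta)\,\lambda^{d-1}\,d\lambda.$$
The $C^{k,\alpha}$ norm of $\theta\mapsto g(\lambda\theta)$ decays faster than any power of $\lambda$. So $Q$ is locally $C^{k,\alpha}$.

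Since $Q(0,\cdot)$ has mean zero, there is a mean-zero $p\in C^{k+2,\alpha}(S^{d-1})$ with $\Delta_Sp=Q(0,\cdot)$. Set
$$w^R=\chi_Rw+r^{1-d}\big(\chi_RQ(0,\theta)-Q(r,\theta)\big)\theta-\chi_R'\,r^{2-d}\,\nabla_Sp.$$
The last two terms vanish for $r\le R$. Their divergences are $g+r^{1-d}\chi_R'Q(0,\theta)$ and $-r^{1-d}\chi_R'Q(0,\theta)$. Hence $w^R$ is a flux field. For $r\ge2R$,
$$w^R(x)=-r^{1-d}\,\theta\int_r^\infty f(\lambda\theta)\,\lambda^{d-1}\,d\lambda=-x\int_1^\infty f(\lambda x)\,\lambda^{d-1}\,d\lambda. \tag{5.1}$$

(1) In $\{r>2R\}$ solutions move along rays. By (5.1) and $\partial_t\rho_t=-f$, the positive quantity
$$\int_{r(t)}^\infty\rho_t(\lambda\theta)\,\lambda^{d-1}\,d\lambda$$
is constant along them. A runaway solution would eventually stay in this region, and the quantity would tend to zero. So there is none in either time direction, and (2.2) gives the transport property.

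(2) Lemma 3.1 gives $|w|\le Cr^{1-d-m}$. Hence $|Q|\le CR^{-m}$ and $\|\nabla_Sp\|_{L^2}\le CR^{-m}$. The field (5.1) decays faster than any power. Therefore $J(w^R-w)\le CR^{2-d-2m}$, and (3.3) gives the first claim. The trajectories agree on $\{\Phi^*<R\}$, and Lemma 2.2 bounds the measure of the complement.

(3) Only the region $r\ge2R+1$ needs attention. There (5.1) gives
$$\xi^R_t(x)=-\frac1{1-t+th(x)}\int_1^\infty\Big[x\,e^{-(\lambda^2-1)|x|^2/2}\Big]\big(1-h(\lambda x)\big)\lambda^{d-1}\,d\lambda.$$
On $B_1(x)$, the bracket has $C^{k+1}$ norm at most $Cr\,e^{-c(\lambda^2-1)r^2}$. The function $1-h(\lambda\,\cdot)$ has $C^{k,\alpha}$ norm at most $C\lambda^{k+1}$. So the integral has $C^{k,\alpha}(B_1(x))$ norm at most $C/r$. The prefactor is bounded in $C^{k,\alpha}$ because $\inf h>0$. Grönwall's lemma gives the Lipschitz bounds. ∎

For these targets, the infimum of $J$ over fluxes with complete flow equals Beckmann's minimum. By uniqueness of the minimizer and Theorem 3.3, it is not attained when the target is unbalanced.

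In case (3), each trajectory moves a bounded distance. With probability $1-\varepsilon$ it stays in a cube of side $O(\sqrt{\log(1/\varepsilon)})$, on which $\xi^R$ has Hölder norm bounded independently of $\varepsilon$. For $k\ge2$, the network approximation theorem of [3] used in [9] then applies after rescaling.

## 6 Conclusion

For a Gaussian source, mass conservation makes the Beckmann flow an exact transport almost everywhere, but it does not exclude runaway solutions. Among targets satisfying A3, global existence is equivalent to the equality of all harmonic moments precisely in the range $s\ge(d-4)/2$. Completeness is equivalent to it precisely in the range $s>d/2$. The moment condition already fails for a shifted Gaussian or a kernel density estimate. A generative model based on Beckmann's flux should therefore use heavy-tailed noise or change the far field, as in Section 5.

Two questions remain open. The first is to characterize global existence for balanced targets outside A3, for instance for densities with deep valleys that extend to infinity. The second is to determine the Hausdorff dimension of $\mathbb R^d\setminus D_1$ from the first nonvanishing multipole.
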